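\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ls}{L_{\rm s}}
\newcommand{\Ld}{L_{\rm d}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{\Large\bfseries Selection Bias in Local Weighted Averaging of Degrees: Worst-Case Rates and a Counterexample for Monte Carlo Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected degree of a vertex can be estimated by averaging the degrees found at graph distances $0,1,\dots,k$ from it.
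Serra and Mandjes proposed such an estimator for the random connection model, together with an oracle inequality and a cross-validation rule.
The same edges decide which vertices are averaged and what their degrees are, so the estimator can be biased even when all expected degrees are equal.
We determine the worst-case size of this effect for deterministic weights.
Let there be $n$ vertices with expected degrees at most $\Lambda$, where $\Lambda$ lies between a large constant and $n/2$.
The largest mean squared stochastic error, on the event that distance $k$ is reached, is of order $\Lambda+\min(\Lambda,\log n)^2$ for undirected graphs and $\Lambda+\{\log n/\log(e+\Lambda^{-1}\log n)\}^2$ for directed graphs.
The upper bounds follow from a new oracle inequality that needs no smoothness or moment condition.
We also construct models of growing dimension, in which all vertices have the same expected degree $\Lambda\to\infty$ with $\Lambda=O(\log n)$, and the cross-validated estimator is inconsistent.
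Its mean squared error is of order $\Lambda^2$, against $\Lambda$ for the degree of the vertex itself and $O(1)$ for the best fixed $k$.
\end{abstract}

{\bf Keywords:}
breadth-first search,
local degree distribution,
lower bound,
Monte Carlo cross-validation,
oracle inequality,
random connection model.

\section{Introduction}\label{sec:introduction}

A network shows the degree of each vertex only once, and in a sparse network this one observation is noisy.
To learn the degree distribution of a particular vertex (the \emph{origin}), it is therefore tempting to pool the degrees of the vertices around it.
Serra and Mandjes~\cite{SM} developed this idea for the \emph{random connection model} (RCM), in which edge probabilities depend on the distances between latent features; cf.~\cite{Penrose}.
Their estimator is a weighted combination of the mean degrees in the annuli at graph distances $0,\dots,k$ from the origin.
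They give an oracle inequality for its risk, and select $k$ and the weights by Monte Carlo cross-validation (MCCV).

One expects such an estimator to be biased because the expected degree varies over the network.
This paper is about a second source of bias, which is present even when the expected degree does not vary at all.
The annuli are computed from the very edges that are being counted, so the fact that a vertex lies at distance $k$ says something about its degree.
We ask how large this \emph{selection bias} can be, and hence how far the guarantees of~\cite{SM} can be improved.

Related effects are known in particular models.
The neighbours of a vertex tend to have high degree~\cite{Feld}, and so do the endpoints of random walks~\cite{HHP}.
The bias of breadth-first search has been computed for the configuration model, where vertices that are found late have low degree~\cite{KMT}; cf.\ also~\cite{ACKM}.
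That the most remote vertices have unusually thin neighbourhoods is also central to work on the diameter of sparse random graphs~\cite{RW}.
For latent position models, local averaging has been analysed when the averaged responses carry independent noise~\cite{GKBD}, and when the neighbourhoods are chosen without the edges that are averaged~\cite{AK}.
For averages of degrees over annuli in a general RCM, the only risk bound we know of is that of~\cite{SM}, and we know of no lower bound.

\vspace{3mm}

Let $n$ be the number of vertices other than the origin, and let $\Lambda$ bound the expected degrees.
We measure errors on the scale of degrees, so that the degree of the origin itself (the \emph{empirical estimator}) has risk at most $\Lambda$.
Our first result is an oracle inequality for every RCM, every $k$ and all deterministic weights, on the event that the $k$-th annulus is not empty.
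Its variance term counts common neighbours within the annuli.
Its selection term is $\min(\Lambda,\log n)^2$ for undirected graphs, and the square of $\log n/\log(e+\Lambda^{-1}\log n)$ for the directed graphs of~\cite{SM}.
Unlike the inequality of~\cite{SM}, it can certify a risk of smaller order than that of the empirical estimator.
The proof uses a deletion argument from the theory of algorithmic stability; cf.~\cite{BE,DW,FV}.

Our second result is that both selection terms are attained, up to constants.
In the undirected case this happens in a model where the expected degree is exactly constant.
In the directed case, an annulus can have mean degree of order $\log n/\log\log n$ although all expected degrees are bounded.

Our third result is that MCCV does not guard against selection bias, and can be drawn towards it.
For $\Lambda\to\infty$ with $\Lambda=o(\log^2 n)$, we construct models with constant expected degree in which MCCV, with probability close to one half, selects an estimate whose error is of the worst-case order.
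If $\Lambda=O(\log n)$, as in the running example of~\cite{SM}, the selected estimate is then too small by a constant factor, while the empirical estimator is consistent.
The examples are designed for the purpose, and apart from the planar one in Remark~\ref{rem:plane} their dimension grows with $n$.
They limit what can be proved for the RCM in general, and do not contradict the simulations in~\cite{SM}.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:estimator} recalls the estimator and isolates its selection bias.
The oracle inequality and the lower bounds are in Section~\ref{sec:oracle}, and cross-validation is treated in Section~\ref{sec:mccv}.
Sections~\ref{sec:conclusions} and~\ref{sec:future} contain conclusions and open questions.
The proofs are collected in Appendix~\ref{apx:proofs}.

\section{The Random Connection Model}\label{sec:model}

Let $X_0=x\in\mathbb{R}^d$ be fixed, and let $X_1,\dots,X_n$, $n\ge2$, be independent features with distribution $F$ on $\mathbb{R}^d$.
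Let $\rho:[0,\infty)\to[0,1]$ be a non-increasing connection function, and write $\kappa(y,z)=\rho(\|y-z\|)$.
All of $d$, $F$ and $\rho$ may depend on $n$.
Given the features, the edge indicators $A_{i,j}$, $i\ne j$, are Bernoulli with mean $\kappa(X_i,X_j)$, and $A_{i,i}=0$.
In the \emph{directed} model they are conditionally independent.
In the \emph{undirected} model they are conditionally independent for $i<j$, and $A_{j,i}=A_{i,j}$.
If $\rho$ is an indicator function, the two models coincide and count as both directed and undirected.

The (out-)degree of vertex $i$ is $B_i=\sum_jA_{i,j}$.
Put
\[
p(y):=\int\kappa(y,z)\,F({\rm d}z),\qquad \lambda(y):=n\,p(y).
\]
The origin is vertex $0$.
Since $B_0\sim{\rm Bin}(n,p(x))$, estimating its degree distribution amounts to estimating $p(x)$.
Throughout, $\Lambda\ge1$ is an upper bound for $\lambda$ on $\{x\}\cup{\rm supp}\,F$.
We call the model \emph{homogeneous} if $\lambda$ equals $\Lambda$ everywhere on this set.
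The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\section{The Estimator and its Selection Bias}\label{sec:estimator}

Let $V_\ell$ be the set of vertices that can be reached from the origin in at most $\ell$ steps, with $V_{-1}=\emptyset$, and let $S_\ell:=V_\ell\setminus V_{\ell-1}$ be the $\ell$-th annulus.
Write $\av{f}{W}$ for the average of $f$ over a set $W$ of vertices, with $\av{f}{\emptyset}=0$.
Given non-negative weights $w_\ell$ with $w_0=1$, and a distance $k$, put $a_\ell:=w_\ell/(w_0+\dots+w_k)$ and
\begin{equation}\label{def:estimator}
\hat p_k:=\frac1n\sum_{\ell=0}^ka_\ell\av{B}{S_\ell},\qquad
\bar p_k:=\sum_{\ell=0}^ka_\ell\av{p(X)}{S_\ell}.
\end{equation}
The first quantity is the estimator of~\cite{SM}, and $\hat p_0=B_0/n$ is the empirical estimator.
The weights proposed in~\cite{SM} are, for $\ell\ge1$ and $0<\gamma<1$,
\[
w_\ell^{(1)}=|S_\ell|,\qquad w_\ell^{(2)}=1,\qquad w_\ell^{(3)}=\gamma(1-\gamma)^{-\ell}.
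\]
The last two sequences are deterministic.
Under $w^{(3)}$ we have $a_0=(1-\gamma)^k$, and the outermost $m\le k$ annuli have total weight $1-(1-\gamma)^m$.

Formula~\eqref{def:estimator} is meant for $S_k\ne\emptyset$.
Accordingly, we define the \emph{stochastic error}
\[
\cR_k:=n^2\,\E\big[(\hat p_k-\bar p_k)^2;\,S_k\ne\emptyset\big].
\]
On this event the remaining approximation error $|\bar p_k-p(x)|$ is at most $\max_{i\in V_k}|p(X_i)-p(x)|$.
In a homogeneous model it vanishes.

To describe the selection bias, let $\cG_t$ be generated by $V_0,\dots,V_t$, the features of the vertices in $V_t$, and the rows $A_{i,\cdot}$ for $i\in V_{t-1}$.
Define
\[
q_t(z):=\prod_{i\in V_{t-1}}\{1-\kappa(X_i,z)\},\qquad
\Delta_t(y):=n\int\kappa(y,z)\{1-q_t(z)\}\,F({\rm d}z).
\]
Thus $\Delta_t(y)$ is the part of $\lambda(y)$ that comes from territory already searched after $t$ steps.
For $v\in S_\ell$, $\ell\ge1$, and $t=(\ell-2)\vee0$, put
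\[
\Delta_v^*:=\Delta_t(X_v),\qquad I_v:=\sum_{j\in V_t}A_{v,j}.
\]
Here $I_v$ is the number of neighbours that $v$ actually has in that territory.
In an undirected graph $I_v=0$ whenever $\ell\ge2$.
Finally, let
\[
\Omega_\ell:=\sum_{j=0}^n\av{A_{\cdot,j}}{S_\ell}^2\le\av{B}{S_\ell}
\]
be the mean number of common out-neighbours of two vertices drawn independently from $S_\ell$.

\begin{lemma}[Error in one annulus]\label{lem:decomposition}
For $\ell\ge1$ and $t=(\ell-2)\vee0$,
\[
\av{B-\lambda(X)}{S_\ell}=D_\ell+\av{I-\Delta^*}{S_\ell}+\zeta_\ell,
\]
where $D_\ell$ is $\cG_{\ell+1}$-measurable, $\E[D_\ell\mid\cG_t]=0$, and
\[
\E D_\ell^2\lesssim1+\E\,\Omega_\ell,\qquad \E\zeta_\ell^2\lesssim1+\frac\Lambda n\,\E|V_\ell|.
\]
\end{lemma}

The proof is in Appendix~\ref{apx:decomposition}.
The lemma says that the last two steps of the search, although they determine $S_\ell$, contribute only a bounded amount of selection bias.

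\section{An Oracle Inequality and Matching Lower Bounds}\label{sec:oracle}

The size of the selection bias is governed by
\[
\Ls:=\min(\Lambda,\log n),\qquad \Ld:=\frac{\log n}{\log(e+\Lambda^{-1}\log n)}.
\]
We always have $1\lesssim\Ls\lesssim\Ld\le\log n$, and the two scales are of the same order when $\Lambda\gtrsim\log n$.

\begin{theorem}[Oracle bound]\label{theo:upper}
Let $L=\Ls$ in the undirected model and $L=\Ld$ in the directed model.
For every $k\ge0$ and all deterministic weights,
\begin{equation}\label{eq:oracle}
\cR_k\lesssim\sum_{\ell=0}^ka_\ell^2\,\E\,\Omega_\ell+\frac\Lambda n\,\E|V_k|+L^2.
\end{equation}
Moreover $\E\,\Omega_\ell\lesssim\Lambda+L$ for all $\ell$, so that $\cR_k\lesssim\Lambda+L^2$.
\end{theorem}
\begin{proof}
We sum Lemma~\ref{lem:decomposition} over the annuli and bound the tails of $\Delta_v^*$ and $I_v$; see Appendix~\ref{apx:upper}.
\end{proof}

The proof uses only the symmetry of $\kappa$, so it also covers stochastic block models with independent, identically distributed labels.
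For the weights $w^{(2)}$ it gives
\[
\cR_k\lesssim\frac\Lambda{k+1}+\frac\Lambda n\,\E|V_k|+L^2.
\]
This is $o(\Lambda)$ whenever $\Lambda/\log^2n\to\infty$, $k\to\infty$ and $\E|V_k|=o(n)$, whatever the geometry.

For comparison, put $\gamma_i=w_{i+1}/(w_0+\dots+w_{i+1})$ and $\Gamma=\sum_{i<k}\gamma_i$.
Under a moment condition, Theorem~1 of~\cite{SM} (arXiv version, started from the empirical estimator) bounds the risk of $\hat p_k$ by a constant times
\[
e^{-2\Gamma}\,{\rm Var}\,\hat p_0+\sum_{i<k}\gamma_i^2+\Gamma^2\Big[\frac{3+4\sigma^2\log n}n+\E\max_{i\in V_k}|p(X_i)-p(x)|^2\Big],
\]
where $\sigma^2={\rm Var}\,\kappa(X_1,X_2)$.
The cases $\Gamma\le1$ and $\Gamma>1$ show that this is never of smaller order than ${\rm Var}\,\hat p_0$.

One might hope to remove the term $L^2$ from~\eqref{eq:oracle} as well.
The next result shows that this cannot be done.

\begin{theorem}[Lower bounds]\label{theo:lower}
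There are universal constants $c,C>0$ such that the following holds for $n,\Lambda\ge C$.
\begin{enumerate}
\item[(a)] If $\Lambda\le n^{1/10}$, there are a homogeneous model with an indicator connection function and a distance $k\asymp\Ls$ such that
\[
\cR_k\ge c\,\Ls^2
\]
for the weights $w^{(2)}$, and for the weights $w^{(3)}$ with any $\gamma\ge1/\Ls$.
In this model the first two terms in~\eqref{eq:oracle} are $\lesssim1+a_0^2\Lambda$.
\item[(b)] If $\Lambda\le c\log n$, there are a directed model with $\lambda\le\Lambda$ and a distance $k$ such that
\[
\Prob\big(\av{B}{S_k}\ge c\,\Ld\big)\ge c.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The models are constructed in Appendices~\ref{apx:homogeneous} and~\ref{apx:directed}.
\end{proof}

The model in (a) consists of trees with a loop attached to each leaf.
Each loop closes through a narrow \emph{gate}, which holds about $\Ls$ vertices on average, up to a constant factor.
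A few gates are empty by chance.
Their loops can only be searched from one side, so they alone reach the outer annuli, and the vertices at their far ends lack the neighbours that the gate would have supplied.
The lengths of the loops are chosen so that these vertices form a fixed fraction of every outer annulus.

\begin{corollary}[Worst-case rates]\label{cor:rates}
For $C\le\Lambda\le n/2$, the supremum of $\cR_k$ over all $k$, all deterministic weights and all models with $\lambda\le\Lambda$ is of order $\Lambda+\Ls^2$ in the undirected case, and of order $\Lambda+\Ld^2$ in the directed case.
\end{corollary}
\begin{proof}
The upper bounds are in Theorem~\ref{theo:upper}.
In a homogeneous model $\cR_0\ge\Lambda/2$, which suffices if $\Lambda>n^{1/10}$.
Otherwise Theorem~\ref{theo:lower}(a) supplies the term $\Ls^2$ in both cases.
If $c\Ld\le4\Lambda$, then $\Ld\lesssim\Ls$ and we are done.
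If $c\Ld>4\Lambda$, then (b) applies.
With $a_k=1/2$ it gives $n(\hat p_k-\bar p_k)\ge c\Ld/2-\Lambda\ge c\Ld/4$ with probability at least $c$.
\end{proof}

In particular, for growing degrees, the stochastic error is guaranteed to be $O(\Lambda)$ if and only if $\Lambda$ is at least of order $\log^2n$.
At $\Lambda\asymp\log n$, averaging can multiply the risk of the empirical estimator by a factor of order $\log n$ in a homogeneous network.

\begin{remark}\label{rem:plane}
The effect does not require high dimension.
Let $\Lambda\to\infty$ with $\Lambda=o(\log^2n)$, and fix $\gamma$.
Appendix~\ref{apx:plane} gives a model on $\mathbb{R}^2$ with $\rho=\indic_{[0,1]}$ in which $\cR_k\gtrsim\gamma^2\Ls^2$ for the weights $w^{(3)}$, a suitable $k$, and all large $n$.
This model is not homogeneous. \hfill$\Diamond$
\end{remark}

\section{Cross-Validated Choice of the Weights and the Distance}\label{sec:mccv}

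Theorem~\ref{theo:lower} concerns a badly chosen $k$, and a data-driven rule might be expected to avoid it.
We recall the rule of~\cite{SM}.
Let $n$ be even, and split $\{1,\dots,n\}$ uniformly at random into two halves, $M$ times independently.
For the $i$-th split, let $\hat p_{i,k}$ be the estimator computed from the graph induced by the origin and the first half, with $n/2$ in place of $n$.
Let $\tilde p_{i,0}$ be the empirical estimator computed from the origin and the second half.
MCCV minimises
\[
R(k,w):=\frac1M\sum_{i=1}^M\big(\hat p_{i,k}-\tilde p_{i,0}\big)^2,
\]
and applies the minimiser to the full graph.
Call the result $\hat p_{\rm CV}$, with ties broken arbitrarily.

We minimise over all $k\ge0$ and over a finite list of weight sequences.
The list contains $w^{(2)}$, and may also contain $w^{(1)}$ and sequences $w^{(3)}$ with any values of $\gamma$, which may depend on $n$.
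If $k$ exceeds the index of the last non-empty annulus, the estimator is evaluated at that index.

\begin{theorem}[Failure of cross-validation]\label{theo:mccv}
Let $\Lambda=\Lambda_n\to\infty$ with $\Lambda=o(\log^2n)$, and let $\varepsilon>0$.
There are $c_\varepsilon>0$ and a sequence of homogeneous models with indicator connection functions such that, for any numbers of splits $M=M_n\ge2$,
\[
\liminf_{n\to\infty}\Prob\big(n\,\hat p_{\rm CV}\le\Lambda-c_\varepsilon\Ls\big)\ge\frac12-\varepsilon.
\]
In the same models there are deterministic distances $k=k_n$ for which the weights $w^{(2)}$ give $n^2\,\E\{\hat p_k-p(x)\}^2=O(1)$.
\end{theorem}
\begin{proof}
We use the construction behind Theorem~\ref{theo:lower}(a); see Appendix~\ref{apx:mccv}.
\end{proof}

Since $\Ls/\sqrt\Lambda\to\infty$, on the event in the theorem the estimated degree distribution ${\rm Bin}(n,\hat p_{\rm CV})$ is at total variation distance $1-o(1)$ from the true one.
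If $\Lambda=O(\log n)$, then $\hat p_{\rm CV}/p(x)$ does not tend to $1$ in probability, although $\hat p_0/p(x)$ does.

Two mechanisms combine here.
First, all splits are validated against the same $B_0$ neighbours of the origin.
When $B_0$ happens to be low, the criterion rewards a small downward bias, and so it seeks out the distance at which the selection bias sets in.
Second, halving the sample changes graph distances.
In our example the bias sets in later in the half-sample than in the full sample, where it is already large at the selected distance.
It is suggested in~\cite{SM} that halving should lead to a distance that is too small, but here the distance is too large.

\section{Conclusions}\label{sec:conclusions}

Besides variance and approximation error, an average of degrees over annuli has a third source of error, which comes from the selection of the annuli.
For deterministic weights we have determined its worst-case order, in both the directed and the undirected RCM.
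It is negligible next to the error of the empirical estimator when expected degrees are much larger than $\log^2n$.
When they are of order $\log n$ or less, it can be as large as the quantity being estimated.
No assumption on the smoothness of $p$ along the support of $F$ can rule this out, since $p$ is constant there in our main example.
For the same reason, a consistency theorem for MCCV at such degrees needs further assumptions on the network or on the candidate weights and distances.

\section{Future Work}\label{sec:future}

Theorem~\ref{theo:upper} does not cover the random weights $w^{(1)}$.
In our main example they give negligible weight to the biased annuli, and it would be interesting to know whether their stochastic error is $O(\Lambda)$ in every RCM.
We have also not treated the variant in~\cite{SM} that is indexed by the number of neighbours instead of the distance.
Finally, we do not know the worst case for the weights $w^{(2)}$, or for MCCV, when the dimension is fixed.

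\appendix
\section{Proofs}\label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:decomposition}}\label{apx:decomposition}

Let $O$ be the set of vertices outside $V_t$, and put $N_t=|O|$ and $m_t=n\int q_t\,{\rm d}F$.
Given $\cG_t$, the features of the vertices in $O$ are independent with law $n\,q_t\,{\rm d}F/m_t$.
The edges between vertices outside $V_{t-1}$ have their usual law given the features.
(If $m_t=0$, then $O$ is empty almost surely, and all terms in the lemma are taken to be zero.)
Put
\[
\bar\kappa(y):=\frac n{m_t}\int\kappa(y,z)q_t(z)\,F({\rm d}z),\qquad
\varphi_j(v):=\{A_{v,j}-\bar\kappa(X_v)\}\indic\{v\ne j\}.
\]
Since $\lambda=m_t\bar\kappa+\Delta_t$, each $v\in S:=S_\ell$ satisfies
\begin{equation}\label{eq:split}
B_v-\lambda(X_v)=\sum_{j\in O}\varphi_j(v)+(N_t-1-m_t)\,\bar\kappa(X_v)+I_v-\Delta_v^*.
\end{equation}
We treat the first two terms in turn.

\emph{The first term.}
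A \emph{parent} of $v\in S$ is a vertex of $S_{\ell-1}$ with an edge to $v$.
For distinct $i,j\in O$, let $S^j$ and $S^{ij}$ be the $\ell$-th annulus after deleting $j$, respectively both $i$ and $j$.
These deletions do not affect $V_t$.
Hence $S^j$ and $S^{ij}$ consist of the undeleted vertices of $S$ that still have a parent.
Put
\[
\theta_j:=\frac{|S\setminus S^j|}{|S|},\qquad\theta_{i|j}:=\frac{|S^j\setminus S^{ij}|}{|S^j|},
\]
with $0/0=0$.
A single deletion removes a vertex only if it deletes that vertex or its only parent.
Therefore
\begin{equation}\label{eq:theta}
\sum_j\theta_j\le2,\qquad\sum_{i\ne j}\theta_{i|j}\le2\quad\text{for each }j.
\end{equation}
We also use that $|\av fW-\av f{W'}|\le2|W\setminus W'|/|W|$ for $W'\subseteq W$ and $|f|\le1$.

Define $f_j:=\av{\varphi_j}{S^j}$ and $D_\ell:=\sum_{j\in O}f_j$.
This variable is $\cG_{\ell+1}$-measurable, and by~\eqref{eq:theta} it differs from $\sum_{j\in O}\av{\varphi_j}S$ by at most $4$.
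In the rest of this step, expectations are conditional on $\cG_t$.
The set $S^j$ does not depend on the feature or the edges of $j$.
Integrating these out gives $\E f_j=0$ and
\[
\sum_j\E f_j^2\le\sum_j\E\av{A_{\cdot,j}}{S^j}^2\le2\,\E\,\Omega_\ell+8\,\E\sum_j\theta_j^2\le2\,\E\,\Omega_\ell+16.
\]
For $i\ne j$, let $f_j^i:=\av{\varphi_j}{S^{ij}}$.
This variable does not depend on the feature or the edges of $i$, and it vanishes when those of $j$ are integrated out.
Thus $\E f_if_j^i=\E f_i^jf_j=\E f_i^jf_j^i=0$, and
\[
\E f_if_j=\E(f_i-f_i^j)(f_j-f_j^i)\le4\,\E\,\theta_{j|i}\theta_{i|j}.
\]

We claim that $\sum_{i\ne j}\theta_{j|i}\theta_{i|j}\le52$ for every graph.
At most three indices $j$ have $\theta_j>1/2$.
By~\eqref{eq:theta}, the ordered pairs that contain one of them contribute at most $12$.
Let $\theta_{ij}$ be the fraction of $S$ whose set of parents is exactly $\{i,j\}$, so that $\sum_{i\ne j}\theta_{ij}\le2$.
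A vertex of $S^j\setminus S^{ij}$ either lies in $S\setminus S^i$ or has this set of parents.
Hence $\theta_{i|j}\le2(\theta_i+\theta_{ij})$ if $\theta_j\le1/2$, and the remaining pairs contribute at most
\[
4\sum_{i\ne j}(\theta_i+\theta_{ij})(\theta_j+\theta_{ij})\le4(4+3\cdot2)=40.
\]
This proves the claim, and with it $\E D_\ell^2\le2\,\E\,\Omega_\ell+224$.

\emph{The second term.}
We have $\bar\kappa(X_v)\le\min(1,\Lambda/m_t)\le2\Lambda/(\Lambda+m_t)$.
By~\eqref{eq:split}, the remainder in the lemma therefore satisfies
\[
|\zeta_\ell|\le5+2\Lambda|Y_t|,\qquad Y_t:=\frac{N_t-m_t}{\Lambda+m_t}.
\]
Now let $t$ vary, starting from $N_0=m_0=n$.
The ratio $u=m_{t+1}/m_t\le1$ is $\cG_t$-measurable, and $N_{t+1}\sim{\rm Bin}(N_t,u)$ given $\cG_t$.
So $Q_t:=N_t/m_t$ is a martingale, if we set $Q_{t+1}=Q_t$ when $m_{t+1}=0$.
The inequality $u/(\Lambda+um_t)\le1/(\Lambda+m_t)$ gives both $|\E[Y_{t+1}\mid\cG_t]|\le|Y_t|$ and
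\[
{\rm Var}(Y_{t+1}\mid\cG_t)=\frac{Q_t\,(m_t-m_{t+1})\,u}{(\Lambda+m_{t+1})^2}
\le Q_t\Big(\frac1{\Lambda+m_{t+1}}-\frac1{\Lambda+m_t}\Big).
\]
It follows that $Y_t^2-Q_t/(\Lambda+m_t)$ is a supermartingale.
Since $\E Q_t=1$,
\[
\E Y_t^2\le\E\Big[Q_t\Big(\frac1{\Lambda+m_t}-\frac1{\Lambda+n}\Big)\Big]
\le\frac{\E[Q_t(n-m_t)]}{\Lambda n}=\frac{\E|V_t|-1}{\Lambda n}.
\]
This gives the bound on $\E\zeta_\ell^2$.\qed

\subsection{Derivation of the oracle inequality~\eqref{eq:oracle}}\label{apx:upper}

We first show that
\begin{equation}\label{eq:maxima}
\E\max_v(\Delta_v^*)^2\lesssim\Ls^2,\qquad\E\max_vI_v^2\lesssim L^2,
\end{equation}
where the maxima run over the vertices $v\ne0$ that can be reached from the origin.

Fix $v$ and $t\ge0$.
If $v\in S_{t+2}$, then deleting $v$ does not change $V_0,\dots,V_t$, and there is no edge from $V_t$ to $v$.
Conditioning on the features and on the graph without $v$, we obtain
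\[
\Prob(v\in S_{t+2},\,\Delta_v^*>s)\le e^{-s}\sup_y\E'\big[q_{t+1}(y)\,e^{\Delta_t(y)}\big].
\]
Here $\E'$ refers to $n-1$ random features, and the factor $n$ in the definition of $\Delta_t$ is kept.
Suppose instead that the number of random features is Poisson with mean $n$.
Given $\cG_t$, the features in $S_{t+1}$ then form a Poisson process with intensity $n(q_t-q_{t+1})\,{\rm d}F$, so
\[
\E\Big[\prod_{i\in S_{t+1}}\{1-\kappa(X_i,y)\}\Bigm|\cG_t\Big]=e^{-\Delta_{t+1}(y)+\Delta_t(y)}.
\]
Thus $q_{t+1}(y)e^{\Delta_t(y)}$ is a non-negative martingale with initial value at most $1$.
The Poisson variable equals $n-1$ with probability at least $1/(e\sqrt n)$, so the expectation under $\E'$ is at most $e\sqrt n$.
A union bound over $v$ and $t<n$ gives $\Prob(\max_v\Delta_v^*>s)\le n^{5/2}e^{1-s}$.
As also $\Delta_v^*\le\Lambda$, the first part of~\eqref{eq:maxima} follows.

We have $I_v\le1$ for $v\in S_1$, and for all $v$ in the undirected model.
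In the directed model the edges into and out of $v$ are conditionally independent, so the same conditioning gives
\[
\E\big[2^{I_v};\,v\in S_{t+2}\big]\le\sup_y\E'\prod_{i\in V_t}\{1-\kappa(X_i,y)\}\{1+\kappa(X_i,y)\}\le1.
\]
Hence $\E\max_vI_v^2\lesssim\log^2n$, which suffices if $\Lambda\ge\log n$.
If $\Lambda<\log n$, we use $I_v\le B_v$ and the binomial tail bound
\[
\Prob(B_v>s+1)\le(e\Lambda/s)^s\le n^{-s/(2\Ld)},
\]
valid when $s/\Ld$ exceeds a universal constant.
This proves~\eqref{eq:maxima}.

Now put $D_0=B_0-\lambda(x)$, which is $\cG_1$-measurable with $\E D_0^2\le\E\,\Omega_0$.
By Lemma~\ref{lem:decomposition}, $D_\ell$ and $D_{\ell'}$ are orthogonal if $|\ell-\ell'|\ge3$.
Splitting the indices into residue classes modulo $3$ gives
\[
\E\Big(\sum_{\ell=0}^ka_\ell D_\ell\Big)^2\le3\sum_{\ell=0}^ka_\ell^2\,\E D_\ell^2\lesssim1+\sum_{\ell=0}^ka_\ell^2\,\E\,\Omega_\ell.
\]
The other terms in Lemma~\ref{lem:decomposition} are bounded by convexity and~\eqref{eq:maxima}, and~\eqref{eq:oracle} follows.
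Taking expectations in the lemma gives $\E\,\Omega_\ell\le\E\av B{S_\ell}\lesssim\Lambda+L$.\qed

\subsection{The homogeneous example and proof of Theorem~\ref{theo:lower}(a)}\label{apx:homogeneous}

\emph{Models on finitely many sites.}
The \emph{mass} of a set is $n$ times its probability under $F$.
We specify a model by a finite set of \emph{sites}, their masses, and a symmetric matrix $\kappa$ with entries in $\{0,\frac12,1\}$ and unit diagonal.
This is an RCM, by a standard embedding; cf.~\cite{Maehara}.
Indeed, for small $\eta>0$ there are unit vectors, one for each site, with inner products $\eta\,\kappa(y,z)$ for $y\ne z$.
Then $\kappa$ is a non-increasing function of distance, and an indicator if the value $\frac12$ is not used.
The unused mass is spread uniformly over a distant circle, whose radius is chosen so that $\lambda=\Lambda$ on it.

If the sites have total probability $\pi$, their vertex counts are within total variation distance $\pi$ of independent Poisson variables.
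This is the usual Poisson approximation of the binomial total.

\emph{The construction.}
Let $\Lambda\le n^{1/10}$, and let $K\le\Ls/10^4$ be an integer that exceeds a sufficiently large universal constant.
Choose an even integer $r$ with $\omega:=\Lambda/(6r+1)\in[1,2]$, so that $r\ge\Lambda/13$.
We build a graph $H$ whose sites are grouped in \emph{blocks}.
When two blocks are adjacent, every site of one is joined to every site of the other.

Start with a tree of blocks of depth $2h$.
The root has three children, blocks at odd depth have one child, and the other inner blocks have two.
Blocks at even depth have $3r$ sites, and blocks at odd depth have $2r$.
To each of the $3\cdot2^{h-1}$ leaves attach a \emph{loop} of some length $j$ and width $g$.
This is a cycle of blocks
\[
\text{leaf},\ P_1,\ \dots,\ P_j,\ \text{gate},\ \text{leaf},
\]
in which each $P_i$ has $3r$ sites and the gate has $g$ sites.
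Place an $(r-g)$-regular graph inside the leaf and a $(3r-g)$-regular graph inside $P_j$.
These exist because $3r$ is even and $1\le g\le r$ below.
Every site of $H$ now has exactly $6r$ neighbours.

Put $J=\lceil2^Ke^{\omega K}\rceil$, and let $h$ be minimal with $3\cdot2^{h-1}\ge2Je^{5\omega K}$.
For each $j$ with $2K<j<4K$, give $2^{4K-j}J$ of the leaves a \emph{narrow} loop of length $j$ and width $K$.
Give the remaining $J'$ leaves a \emph{wide} loop of length $3K$ and width $6K$.
There are fewer than $4^KJ$ narrow loops, so
\[
Je^{5\omega K}\le J'\le4Je^{5\omega K}.
\]
There are at most $e^{13K}$ leaves and $e^{14K}$ blocks, and $h\le19K$.

Finally take $6r+1$ disjoint copies of $H$, and give each site mass $\omega$.
Mark one site in each root, and join an extra site $x$ of mass zero to the marked sites.
Let $\kappa=1$ for equal or joined sites, and $\kappa=0$ otherwise.
The model is homogeneous, because $(6r+1)\omega=\Lambda$.
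The sites have total probability $\pi\le\Lambda^2e^{14K}/n\le\Lambda^{-7}$.
Set
\[
k_*=2h+1,\qquad k_1=k_*+2K,\qquad k_{1/2}=k_*+3K-1,
\]
and $k_{\max}=k_*+4K-1\le42K$.

\begin{lemma}\label{lem:example}
Let $\tau\in\{1,\frac12\}$ and sample $\tau n$ features from this model.
There is an event $\cE$ with $\Prob(\cE^{\rm c})\lesssim\Lambda^{-7}$ on which $S_{k_{\max}}$ is the last non-empty annulus.
There are also numbers $\delta_\ell^\tau$, equal to $0$ for $\ell\le k_\tau$ and lying in $[K/3,12K]$ for $k_\tau<\ell\le k_{\max}$, such that
\[
\E\Big[\big(\tau^{-1}\av B{S_\ell}-\Lambda+\delta_\ell^\tau\big)^2;\,\cE\Big]\lesssim1,\qquad\E\,\Omega_\ell\lesssim1,\qquad1\le\ell\le k_{\max}.
\]
The largest degree $B^*$ in the component of the origin satisfies $\E[(B^*+\Lambda)^2;\cE^{\rm c}]\lesssim1$.
\end{lemma}

\begin{proof}
Call a copy of $H$ \emph{active} if its marked site is occupied, and call a loop \emph{broken} if its gate is empty.
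Let $\cE$ be the event that the following three statements hold.
\begin{enumerate}
\item[(E1)] Every block holds at most $\Lambda$ vertices, and every block other than a gate holds at least $r/2$.
\item[(E2)] The number $N_*$ of active copies is at least $r$.
\item[(E3)] Consider any type $(j,g)$ of loop, occurring $J_*$ times in $H$, and any $i\le j$.
The total number of vertices in the blocks $P_i$ of the broken loops of this type in active copies is within a factor $1\pm1/K$ of $3r\tau\omega N_*J_*e^{-\tau\omega g}$.
\end{enumerate}
At a cost of $\pi$ we may take the counts to be independent and Poisson.
By Chernoff's bound, (E1) fails with probability at most $2\Lambda e^{14K}e^{-\Lambda/104}$.
The variable $N_*$ is binomial with mean at least $2r$, so (E2) fails with probability exponentially small in $\Lambda$.
For (E3), note that $J_*e^{-\tau\omega g}\ge2^K$ for every type.
Given $N_*\ge r$, the number of broken loops of a type is thus binomial with mean at least $r2^K$.
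Given that number, the count in (E3) is Poisson.
There are $O(K^2)$ such counts, so (E3) fails with probability $\lesssim K^2\exp(-c'r2^K/K^2)$, for a universal $c'>0$.
Altogether $\Prob(\cE^{\rm c})\lesssim\Lambda^{-7}$.

The variable $B^*-1$ is bounded by a maximum of $e^{O(\Lambda)}$ binomial variables with means at most $\Lambda$, one for each site.
So $\E(B^*)^4\lesssim\Lambda^4$, and the last claim follows from the Cauchy--Schwarz inequality.

On $\cE$, the vertices in the leaves of active copies are at distance $k_*$ from the origin.
An unbroken loop is a cycle of at most $4K+1$ blocks, and so lies within distance $k_1$.
In a broken loop, the block $P_i$ is at distance $k_*+i$.
Hence the last annulus is $S_{k_{\max}}$, and $|S_\ell|\ge r^2/2$ for $2\le\ell\le k_{\max}$.
Within the copies of $H$ all degrees are at most $4\Lambda+1$.
For these $\ell$ we therefore have $\Omega_\ell\le(4\Lambda+1)^2/|S_\ell|\lesssim1$.
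If $n_c$ is the count at the marked site of copy $c$, then $\Omega_1\le1+4\Lambda r^{-2}\sum_cn_c^2$ on $\cE$, and this has bounded mean.
On $\cE^{\rm c}$ we use $\Omega_\ell\le B^*$.
Thus $\E\,\Omega_\ell\lesssim1$ for $\ell\ge1$.
Since $\E|V_\ell|\le1+n\pi$, Lemma~\ref{lem:decomposition} with sample size $\tau n$ gives
\[
\E\Big[\big(\av B{S_\ell}-\tau\Lambda+\av{\Delta^*}{S_\ell}\big)^2;\,\cE\Big]\lesssim1,\qquad1\le\ell\le k_{\max}.
\]

It remains to compute $\Delta_v^*$ on $\cE$.
For $v\in S_\ell$, the quantity $\Delta_v^*/\tau$ is the mass of the sites $y$ such that $\kappa(y,X_v)=\kappa(y,X_u)=1$ for some $u\in V_{\ell-3}$.
Such $u$ and $v$ are at distance at least $3$.
This excludes $u=0$, because the marked site in the copy of $v$ is occupied.
If the block of $y$ is occupied, then $u$ and $v$ lie in that block or next to it, and are at distance at most $2$.
So $y$ lies in an empty gate, with $u$ in the leaf and $v$ in the last block $P_j$.
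Conversely, every site of an empty gate qualifies for such $v$.
Thus $\Delta_v^*=\tau\omega g$ if $v$ is in the last block of a broken loop of width $g$, and $\Delta_v^*=0$ otherwise.

In particular $\av{\Delta^*}{S_\ell}=0$ for $\ell\le k_1$.
For $\ell=k_*+i$ with $2K<i<4K$, put
\[
u_j=2^{4K-j}Je^{-\tau\omega K},\qquad u'=J'e^{-6\tau\omega K}\indic\{i\le3K\}.
\]
By (E3),
\begin{equation}\label{eq:deficit}
\tau^{-1}\av{\Delta^*}{S_\ell}=\omega K\,\frac{u_i+6u'\indic\{i=3K\}}{\sum_{j=i}^{4K-1}u_j+u'}+O(1).
\end{equation}
The sum in the denominator lies between $u_i$ and $2u_i$.
If $\tau=1$, then $u'\le u_i$, so the fraction lies in $[1/3,6]$.
The same range holds if $\tau=1/2$ and $i\ge3K$.
In these cases let $\delta_\ell^\tau$ be the main term of~\eqref{eq:deficit}.
If $\tau=1/2$ and $i<3K$, then $u_i/u'\le4^Ke^{-5\omega K/2}\le e^{-K}$.
So~\eqref{eq:deficit} is $O(1)$, and we may take $\delta_\ell^\tau=0$.
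\end{proof}

To prove Theorem~\ref{theo:lower}(a), take $K=\lfloor\Ls/10^4\rfloor$, $\tau=1$ and $k=k_{\max}$.
Since $\E B_0=\Lambda$, the lemma gives $\E[B_0-\Lambda;\cE]=O(1)$ and
\[
\E[n\hat p_k-\Lambda;\,\cE]=-\Prob(\cE)\sum_\ell a_\ell\delta_\ell^1+O(1).
\]
The last $2K-1$ annuli have weight at least $(2K-1)/(42K+1)$ under $w^{(2)}$, and weight $1-(1-\gamma)^{2K-1}$ under $w^{(3)}$.
Both are bounded away from zero when $\gamma\ge1/\Ls$.
Hence $\cR_k\gtrsim K^2$ by the Cauchy--Schwarz inequality.
The claim about the first two terms in~\eqref{eq:oracle} follows from the lemma, $\E\,\Omega_0=\Lambda$ and $\E|V_k|\le1+n\pi$.\qed

\subsection{Proof of Theorem~\ref{theo:lower}(b)}\label{apx:directed}

Let $s=\lfloor c_1\Ld\rfloor$ for a small universal $c_1>0$.
If $c$ is small enough in terms of $c_1$, then $s\ge\Lambda\ge4$.
Take a binary tree of sites of depth $h=\lfloor\frac12\log_2n\rfloor$, each of mass $\Lambda/5$, and join a site $x$ of mass zero to its root.
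To each leaf $y_0$ attach a path of sites $y_1,\dots,y_{2s},z$, each of mass $\mu=\Lambda/(15s)$.
Put $\kappa=1$ for equal or joined sites, $\kappa(z,y_i)=\frac12$ for $1\le i\le s$ within each path, and $\kappa=0$ otherwise.
Then $\lambda\le\Lambda$, and the sites have total probability $O(n^{-1/2}\log n)$.
All reachable vertices in leaves are at distance $h+1$.
Let $k=h+2s+2$.

\emph{The annulus $S_k$ is non-empty with probability bounded away from zero.}
We may take the counts to be independent and Poisson.
The reachable sites of the tree form a Galton--Watson process with mean offspring $2(1-e^{-\Lambda/5})\ge1.9$.
By the second moment method, at least $n^{1/5}$ leaves are reached with probability bounded away from zero.
Independently for each leaf, consider the event that every site of its path holds exactly one vertex, and that there is no edge from $y_1,\dots,y_s$ to $z$.
Its probability is
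\[
(\mu e^{-\mu})^{2s+1}2^{-s}\ge\exp\big\{-O\big(s\log(e+\Lambda^{-1}\log n)\big)\big\}\ge n^{-1/10}
\]
if $c_1$ is small.
When this event occurs at a reached leaf, the vertex at $z$ lies in $S_k$.

\emph{Every vertex of $S_k$ is at a site $z$ whose path is fully occupied.}
A shortest path to such a vertex makes $2s+1$ steps after leaving a leaf.
No two non-consecutive vertices on it have $\kappa=1$.
Until it enters $z$, it therefore visits $y_1,y_2,\dots$ in order, once each.
If it enters $z$ from $y_{2s}$, the claim holds.
Otherwise it enters from $y_i$ with $i\le s$, visits $\nu\in\{1,2\}$ consecutive vertices at $z$, and never returns to $z$.
From then on it is confined to the sites $y_{i+2},\dots,y_{2s+1-\nu}$, of which there are $2s-\nu-i\ge2$.
If this last part has three or more vertices, it cannot repeat a site, since that would give two non-consecutive vertices with $\kappa=1$.
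So it has at most $2s-\nu-i$ vertices in any case.
The total number of steps is then at most $2s$, a contradiction.

The set $S_k$ is determined by the edges out of $V_{k-1}$.
Given these edges and all features, the edges out of $S_k$ are still independent, because the model is directed.
So $\sum_{v\in S_k}B_v$ stochastically dominates ${\rm Bin}(s|S_k|,\frac12)$.
Given $S_k\ne\emptyset$, we thus have $\av B{S_k}\ge s/2$ with probability at least $1/2$.\qed

\subsection{The planar example of Remark~\ref{rem:plane}}\label{apx:plane}

Let $\mu=\Ls/100$, $h=\lceil e^{3\mu}\rceil$, $k=h+2$ and $x=0$.
The sites are the points $y\in\mathbb{Z}^2$ with $\|y\|_1\le h+1$.
Those with $\|y\|_1=h-1$ are \emph{light} and have mass $\mu$, and the others have mass $\Lambda/5$.
The unused mass lies on a distant circle, as before.
Then $\lambda\le\Lambda$.

With probability tending to one, all sites that are not light are occupied.
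Since $he^{-2\mu}\to\infty$, with probability tending to one there is also an $i$ such that the light sites $(i,h-1-i)$ and $(i+1,h-2-i)$ are empty, while the light site $(i+2,h-3-i)$ is occupied.
The vertices at $(i+1,h-1-i)$ then lie in $S_k$.
By parity, every $v\in S_k$ has $\|X_v\|_1=h$.
Its light neighbouring sites are empty and adjacent to vertices of $V_{h-2}$, so $\Delta_v^*\ge\mu$.
Lemma~\ref{lem:decomposition} and the bound $\E\,\Omega_\ell\lesssim\Lambda$ now give
\[
n(\hat p_k-\bar p_k)\le-\gamma\mu+O_{\Prob}(\sqrt\Lambda).
\]
The claim follows because $\sqrt\Lambda=o(\Ls)$.\qed

\subsection{Proof of Theorem~\ref{theo:mccv}}\label{apx:mccv}

Use the model of Appendix~\ref{apx:homogeneous} with $K=\lfloor\vartheta\Ls\rfloor$, where $\vartheta\le10^{-4}$ will depend only on $\varepsilon$.
Then $K\le\vartheta\Lambda$ and $K/\sqrt\Lambda\to\infty$.
By Lemma~\ref{lem:example}, the weights $w^{(2)}$ with $k=k_1$ give $\E(n\hat p_k-\Lambda)^2\lesssim1+\Lambda/K^2$.
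This is the last claim of the theorem.

\emph{A uniform expansion.}
Consider a sample of size $\tau n$ and a candidate $(k,w)$, and put $k'=k\wedge k_{\max}$.
For deterministic weights, normalised at distance $k'$, set $a=a_0$ and $\beta_\tau=\sum_{\ell\le k'}a_\ell\delta_\ell^\tau$.
For $w^{(1)}$ set $a=\indic\{k=0\}$ and $\beta_\tau=0$.
We claim that, simultaneously for all candidates,
\begin{equation}\label{eq:uniform}
\big|n\hat p_k-\Lambda-a\,(n\hat p_0-\Lambda)+\beta_\tau\big|\le T,\qquad\text{where }\E T^2\lesssim K.
\end{equation}
On $\cE^{\rm c}$ the left-hand side is $\lesssim B^*+\Lambda$.
On $\cE$, for deterministic weights, it is at most the largest of the $k_{\max}\le42K$ errors in Lemma~\ref{lem:example}.
For $w^{(1)}$ and $k\ge1$ there are two further terms, both of bounded second moment.
Indeed, the origin has weight at most $1/r$.
By (E1) and (E3), the annuli beyond $k_1$ hold at most $O(Ke^{-K/2})$ times as many vertices as the leaves.
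This proves~\eqref{eq:uniform}.

\emph{The criterion.}
Let $Z=B_0-\Lambda$.
Let $\xi_i$ be the number of neighbours of the origin in the first half of split $i$, minus the number in the second half.
Then
\[
n\hat p_{i,0}=\Lambda+Z+\xi_i,\qquad n\tilde p_{i,0}=\Lambda+Z-\xi_i.
\]
Write $\bar\xi=M^{-1}\sum_i\xi_i$, $\hat\sigma^2=M^{-1}\sum_i(\xi_i-\bar\xi)^2$, $U=\bar\xi-Z$ and $U'=\bar\xi+Z$.
Each first half is a sample of size $n/2$ from the model, so~\eqref{eq:uniform} applies to it with $\tau=1/2$ and some remainder $T_i$.
Put $\bar T^2=M^{-1}\sum_iT_i^2$.
The triangle inequality in $\mathbb{R}^M$ gives, for all candidates,
\begin{equation}\label{eq:criterion}
\big|n\sqrt{R(k,w)}-\Phi\big|\le\bar T,\qquad
\Phi:=\big\{(1+a)^2\hat\sigma^2+(U+aU'-\beta_{1/2})^2\big\}^{1/2}.
\end{equation}

Given $B_0$, the $\xi_i$ are independent, centred and rescaled hypergeometric variables, with variance $B_0(n-B_0)/(n-1)$ and fourth moment $O(B_0^2)$.
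Along a subsequence on which $M$ is constant, $(Z,\xi_1,\dots,\xi_M)/\sqrt\Lambda$ therefore converges to a standard Gaussian vector.
In that case $\hat\sigma^2/\Lambda$ has limit law $\chi^2_{M-1}/M$, and $U/\sqrt\Lambda$ and $U'/\sqrt\Lambda$ have limit law $N(0,1+1/M)$.
Along a subsequence with $M\to\infty$, the limits are $1$ and $N(0,1)$.
So there is $\eta\in(0,\frac12]$, depending only on $\varepsilon$, such that the event
\begin{equation}\label{eq:event}
\eta\le\frac{\hat\sigma}{\sqrt\Lambda}\le\frac1\eta,\qquad\eta\le\frac U{\sqrt\Lambda}\le\frac1\eta,\qquad\frac{|U'|}{\sqrt\Lambda}\le\frac1\eta
\end{equation}
has probability at least $(1-\varepsilon)/2-o(1)$.
As $\E\bar T^2\lesssim\vartheta\Lambda$, we can now fix $\vartheta$ so that $\bar T\le\eta^6\sqrt\Lambda/3$ with probability at least $1-\varepsilon/2$.
From here on we assume this bound and~\eqref{eq:event}.

\emph{The minimiser.}
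Under $w^{(2)}$, let $k$ increase from $k_{1/2}$ to $k_{\max}$.
Then $a\le1/K$, and $\beta_{1/2}$ moves from $0$ to a value of order $K$ in steps of size at most $12$.
Since $K/\sqrt\Lambda\to\infty$, for large $n$ one of these candidates has $|\beta_{1/2}-U|\le12$, and hence $\Phi\le\hat\sigma+o(\sqrt\Lambda)$.
By~\eqref{eq:criterion}, every minimiser of $R$ then satisfies $\Phi\le\hat\sigma+\eta^6\sqrt\Lambda$.
This forces
\[
a\le\eta^5,\qquad(U+aU'-\beta_{1/2})^2\le3\eta^5\Lambda,
\]
and therefore $\beta_{1/2}\ge(\eta-\eta^4-\sqrt3\,\eta^{5/2})\sqrt\Lambda>0$.
So every minimiser uses $w^{(2)}$ or $w^{(3)}$, with $a\le1/2$ and $k'>k_{1/2}$.

\emph{The full sample.}
For such a minimiser $k'-k_1\ge K\ge(k'+1)/43$.
The annuli beyond $k_1$ thus have weight at least $1/43$ under $w^{(2)}$.
Under $w^{(3)}$ they have weight
\[
1-a^{(k'-k_1)/k'}\ge1-2^{-1/43}.
\]
In both cases $\beta_1\gtrsim K$.
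Applying~\eqref{eq:uniform} with $\tau=1$ gives $n\hat p_{\rm CV}\le\Lambda-\beta_1+|Z|+T$.
Since $|Z|+T=O_{\Prob}(\sqrt\Lambda)=o_{\Prob}(K)$, the theorem follows.\qed

\end{document}
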